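# Sharp bounds for the neglected terms in mean field multipartite Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation methods that solve mean field ferromagnets discard a rest in a sum rule and the fluctuations of the order parameters. We determine how large these terms can be.

For $k$ parties of Ising spins, with pair couplings of either sign and bounded local fields, the rest is at most $(k/4+o(1))\ln N/N$, uniformly in the couplings, fields and party sizes. The constant $k/4$ is optimal. At fixed parameters it is attained only by $k$ independent critical Curie–Weiss models.

For two parties and fixed parameters, the mean square distance of the magnetizations from the set of equilibria is $O(N^{-1/4})$. Up to spin flips, exactly one model attains this rate: an explicit ferromagnet in opposite fields, equivalent to the special point of the Kincaid–Cohen metamagnet. All others have rate $O(N^{-1/3})$.

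## 1 Introduction

Mean field models with several interacting groups are used both for magnets and for social and biological populations. In the latter the groups may be of moderate size, so the accuracy of the thermodynamic limit matters.

Barra, Galluzzi, Guerra, Pizzoferrato and Tantari [1] treat the fully interacting bipartite ferromagnet through a sum rule and a Hamilton–Jacobi equation, and point out that their methods extend to more parties. The sum rule contains a rest $R_N$, and the equation contains a potential proportional to a variance of the magnetizations. Both are dropped by appeal to self-averaging. Here we ask for the best rates with which these two steps can be justified.

For the rest, counting the values of the magnetizations as in Gallo and Contucci [2] gives $NR_N\le k\ln N+O(1)$ for $k$ parties, and Stirling's formula lowers $k$ to $k/2$. Errors of order $\ln N/N$ also appear in the non-convex analysis of [3]. Eldan [4] bounds the mean field error of any Ising model by three times the rank of the interaction times a logarithm, and notes that the critical Curie–Weiss model makes this sharp up to a constant. We show that the optimal coefficient for $k$ parties is $k/4$. Our bound is uniform in the parameters, so it covers critical windows. Uniformity needs its own proof, because in three or more variables the decay of an exponential integral can worsen under perturbation [8].

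For the fluctuations, Ellis and Newman [5] settled the case of one party, where the slowest rate for Ising spins is $N^{-1/2}$. Fedele and Contucci [6] treat several parties, assuming a positive definite interaction and homogeneous minima. Kincaid and Cohen [7] found by Landau expansion a critical point of higher order in the symmetric two-sublattice metamagnet, at coupling ratio $3/5$. Our extremal example is their point, after a spin flip. We prove that it is the unique equilibrium of its model and that it is strictly the most degenerate one in the whole six-parameter bipartite family.

The paper has two parts. The first bounds the rest for any number of parties, by one approach at fixed parameters and by another that is uniform. The second treats the fluctuations of two parties through the affine geometry of the self-consistency equations. The spin glass of [1] is not considered.

## 2 Multipartite case: the rest in the sum rule

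### 2.1 The Model

Take $k$ parties of $\pm1$ spins, with sizes $N_s\ge1$ and magnetizations $m_s$. Put $N=\sum_sN_s$ and $\alpha_s=N_s/N$. For a real symmetric matrix $(\beta_{st})$ and real fields $h_s$, the Hamiltonian is

$$H_N=-N\Big[\frac12\sum_{s,t}\beta_{st}\alpha_s\alpha_tm_sm_t+\sum_s\alpha_sh_sm_s\Big].$$

The ferromagnet of [1] has $k=2$, positive couplings and $h=0$. Define

$$I(u)=\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u),\qquad f(m)=\sum_s\alpha_sI(m_s)+\frac{H_N(m)}N$$

on $[-1,1]^k$. Then $I'=\operatorname{artanh}$, $I''=(1-u^2)^{-1}$ and $I'''=2u(1-u^2)^{-2}$. The pressure, its mean field value and the rest are

$$A_N=\frac1N\ln\sum_\sigma e^{-H_N},\qquad A=\ln2-\min f,\qquad R_N=A_N-A.$$

We call the minimizers of $f$ *equilibria*. They lie in the open cube and solve

$$\operatorname{artanh}m_s=\sum_t\beta_{st}\alpha_tm_t+h_s.\tag{1}$$

When the trial magnetizations in the sum rule of [1] form an equilibrium, the rest there is $R_N$. We say that the local fields are bounded by $B$ if

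$$|h_s|+\sum_t|\beta_{st}|\alpha_t\le B\quad\text{for all }s.\tag{2}$$

The *decoupled critical model* has $\beta_{st}=\delta_{st}/\alpha_s$ and $h=0$. It satisfies (2) with $B=1$.

**Theorem 1.** *For every $k$ and $B$ there is $C$ such that, for all sizes and all parameters satisfying (2),*

$$-C\le NR_N\le\sum_{s=1}^k\Big(\frac14\ln N_s+\ln\ln(3N_s)\Big)+C.$$

*The decoupled critical model has $NR_N\ge\frac14\sum_s\ln N_s-C$.*

By *fixed parameters* we mean that $\alpha,\beta,h$ are fixed and $N\to\infty$ along values for which every $\alpha_sN$ is an integer.

**Theorem 2.** *At fixed parameters, the decoupled critical model has $NR_N=\frac k4\ln N+O(1)$. Every other model has $NR_N\le\theta\ln N+O(1)$ for some $\theta<k/4$ depending on the model.*

**Remark 1.** The restriction to pair interactions is essential. If $-H_N$ is the Taylor polynomial of $\sum_sN_sI(m_s)$ of degree $2r-2$, Laplace's method gives the coefficient $k(\frac12-\frac1{2r})$, which tends to $k/2$.

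Below, $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. Put $F=N(f-\min f)\ge0$. Stirling's formula gives, with constants depending only on $k$,

$$e^{NR_N}\asymp\sum_me^{-F(m)}\prod_s\big(1+N_s(1-m_s^2)\big)^{-1/2}.\tag{3}$$

The sum runs over the attainable magnetizations, and the comparison holds term by term.

The two lower bounds of Theorem 1 are immediate. The Gibbs variational principle, applied to the product measure whose means form an equilibrium, gives $NR_N\ge-\frac12\sum_s|\beta_{ss}|\alpha_s\ge-kB/2$. In the decoupled critical model $F\le\sum_sN_sm_s^4$. Hence the terms of (3) with all $|m_s|\le N_s^{-1/4}$ contribute at least $c\prod_sN_s^{1/4}$.

Both upper bounds use the next two lemmas.

**Lemma 1.** *Assume (2), and let $\rho=\tanh(B+1)$ and $\Omega=[-\rho,\rho]^k$. Then*

$$e^{NR_N}\le C(k,B)\prod_sN_s^{1/2}\int_\Omega e^{-F}dm.$$

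*Proof.* To each attainable $m_s$ attach the interval of length $1/N_s$ that starts at $m_s$ and points towards $0$ (to the right if $m_s=0$). The products of these intervals have disjoint interiors. For $u$ in the cell of $m$ we have $F(u)\le F(m)+k(B+1)$ and $N_s(1-u_s^2)\le2(1+N_s(1-m_s^2))$. So (3) is at most

$$C\prod_sN_s^{1/2}\int_{[-1,1]^k}e^{-F(u)}\prod_s(1-u_s^2)^{-1/2}du.$$

By (2), $F$ increases with $|u_s|$ once $|u_s|\ge\tanh B$. In each variable, the integral over $[\rho,1]$ is therefore at most a constant times the integral over $[\tanh B,\rho]$. The same holds on the negative side. ∎

The second lemma is a case of the classical bound on linear spaces contained in a smooth hypersurface.

**Lemma 2.** *Let $\mathcal C(w)=\sum_{s\le n}c_sw_s^3$ with all $c_s\ne0$. If $\mathcal C$ vanishes on a subspace $E\subset\mathbb R^n$, then $\dim E\le n/2$. If $1/6\le|c_s|\le K$, every subspace of dimension greater than $n/2$ contains a unit vector with $|\mathcal C|\ge\gamma$, where $\gamma=\gamma(n,K)\in(0,1]$.*

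*Proof.* Discard the coordinates that vanish on all of $E$, and choose $a\in E$ with no zero coordinate. Polarization gives $\sum_sc_sa_su_sv_s=0$ for $u,v\in E$. Thus $E$ is orthogonal to its image under an invertible diagonal matrix, which proves the first claim. The second follows by compactness of the set of coefficients and of the Grassmannians. ∎

The mechanism behind the constant $1/4$ can now be described. An unmagnetized party has a positive quartic term and contributes at most $N^{1/4}$ to (3). A flat direction among the magnetized parties could contribute $N^{1/2}$. But at a minimum the cubic term must vanish on the flat directions, so by Lemma 2 there is at most one of them for every two magnetized parties.

### 2.2 First approach: freezing the flat directions

We prove Theorem 2. The set of equilibria is compact, and away from it the integrand of Lemma 1 is exponentially small. It suffices to bound $N^{k/2}\int e^{-F}$ over a small closed cube centred at an equilibrium $m^*$.

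Let $M=\nabla^2f(m^*)\succeq0$, let $U=\{s:m_s^*=0\}$, and let $V$ be the complement of $U$. The cubic Taylor term $\frac16\sum_{s\in V}\alpha_sI'''(m^*_s)w_s^3$ vanishes on $\ker M$. By Lemma 2, the projection of $\ker M$ to $\mathbb R^V$ has dimension $d\le|V|/2$.

Choose a set $S\subset V$ of $d$ coordinates that parametrize this projection, and put $T=V\setminus S$. A vector of $\ker M$ with $w_S=0$ has $w_T=0$. Hence $w\cdot Mw\ge2c|w_T|^2$ whenever $w_S=0$.

The matrix $\nabla^2f(m)-M$ is diagonal, with entries $\alpha_s(I''(m_s)-I''(m_s^*))$. In a small enough cube it follows that

$$w\cdot\nabla^2f(m)w\ge c|w_T|^2+\sum_{s\in U}\alpha_sm_s^2w_s^2\qquad(w_S=0).$$

Fix $m_S$, let $\hat m$ minimize $f$ on that slice of the cube, and put $\phi(m_S)=f(\hat m)-\min f\ge0$. Expand $f$ from $\hat m$ along the slice. The linear term is nonnegative, and $\int_0^1(1-t)(a+tw)^2dt\ge w^2/36$ for all real $a,w$. Therefore

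$$f(m)-\min f\ge\phi(m_S)+c|m_T-\hat m_T|^2+c\sum_{s\in U}(m_s-\hat m_s)^4.$$

The contribution of the cube is thus at most

$$CN^{|U|/4+d/2}\int e^{-N\phi(m_S)}dm_S\le CN^{k/4}.\tag{4}$$

Together with the lower bound above, this proves the first assertion. If $d<|V|/2$, the exponent in (4) is already smaller than $k/4$. Two cases remain.

*Case $V=\emptyset$.* Then $h=0$ by (1), and $M=0$ only for the decoupled critical model. Otherwise $f-\min f\ge c\,\ell(m)^2+c|m|^4$ for a nonzero linear form $\ell$. The cube then contributes $O(N^{(k-1)/4})$.

*Case $d=|V|/2>0$.* We check that $m^*$ is isolated, using Ax's theorem [9]. It states that if $\zeta_1,\dots,\zeta_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, with $r\ge1$, then the $\zeta_i$ and $e^{\zeta_i}$ generate a field of transcendence degree at least $r+1$ over $\mathbb C$.

If $m^*$ were not isolated, curve selection [11] would give a nonconstant analytic arc $m(t)$ of solutions of (1). Put $z_s=\operatorname{artanh}m_s$. Among the functions $2z_s(t)-2z_s(0)$ choose a basis $\zeta_1,\dots,\zeta_r$ of their $\mathbb Q$-span. All $e^{2z_s}$ are algebraic over $\mathbb C(e^{\zeta_1},\dots,e^{\zeta_r})$. So are the $m_s$, and by (1) so are the $z_s$. This contradicts Ax's theorem.

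Since $m^*$ is an isolated zero of the analytic function $f-\min f$, the Łojasiewicz inequality [11] gives $f-\min f\ge c|m-m^*|^a$ nearby, for some finite $a$. The integral in (4) is then $O(N^{-d/a})$. This completes the proof of Theorem 2. ∎

### 2.3 Second approach: a multiscale estimate

When the parameters vary with $N$, a party may be magnetized on any scale between $N_s^{-1/4}$ and $1$. The following lemma handles all these scales together.

**Lemma 3.** *For every $n\ge1$ and $K\ge1$ there are $L_0\ge1$ and $C$ with the following property. Let $L_1\ge\dots\ge L_n\ge L_0$. Let $J_s$ be an interval of length at most $L_s$, and $J_s^+$ its closed $L_s/K$-neighbourhood. Let*

$$G(y)=\sum_sg_s(y_s)+Q(y),$$

*where $Q$ is a polynomial of degree at most two and the $g_s$ are smooth. Assume that on $\prod_sJ_s^+$:*

1. *$G\ge0$;*
2. *$1\le|g_s'''|\le K$ and $|g_s''''|\le K/L_s$;*
3. *every function obtained from $G$ by freezing a (possibly empty) set of coordinates has at most $K$ nondegenerate critical points.*

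*Then, with $P=\prod_sL_s$,*

$$\operatorname{vol}\Big\{y\in\prod_sJ_s:G(y)\le1\Big\}\le CP^{1/4}.$$

*Proof.* All constants depend only on $n$ and $K$, and $L_0$ is chosen last. Fix $y\in\prod_sJ_s$ with $G(y)\le1$. Put $M=\nabla^2G(y)$ and $\mathcal C(w)=\frac16\sum_sg_s'''(y_s)w_s^3$. Let $\gamma$ be a constant for which Lemma 2 holds in every dimension up to $n$. We identify $\mathbb R^i$ with the span of the first $i$ coordinate vectors.

*Step 1: a large cubic term forces a large Hessian.* For $w\in\mathbb R^i$ with $|w|\le L_i/2K$, Taylor's formula gives

$$0\le\tfrac13G(y+2w)+\tfrac23G(y-w)\le1+w\cdot Mw+2\mathcal C(w)+K|w|^4/L_i.$$

Take $w=\pm\theta L_iu$, with $u\in\mathbb R^i$ a unit vector and $0<\theta\le1/2K$. Then

$$u\cdot Mu\ge L_i\big(2\theta|\mathcal C(u)|-K\theta^2-\theta^{-2}L_0^{-3}\big).$$

Put $\delta=\gamma^2/8K$. For large $L_0$, the choice $\theta=\gamma/2K$ yields

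$$u\in\mathbb R^i,\quad|u|=1,\quad|\mathcal C(u)|\ge\gamma/2\quad\Longrightarrow\quad u\cdot Mu\ge\delta L_i.\tag{5}$$

The choice $i=n$, $\theta=L_0^{-3/4}$ yields

$$M\succeq-\varepsilon L_n,\qquad\varepsilon=(K+1)L_0^{-3/2}.\tag{6}$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M$, and let $q=\lceil n/2\rceil$. For $j\le q$, restrict the form $M$ to $\mathbb R^{2j-1}$. By Lemma 2, the span of its $j$ lowest eigenvectors contains a unit vector with $|\mathcal C|\ge\gamma$. By (5), the middle eigenvalue of the restriction is at least $\delta L_{2j-1}$. Interlacing gives

$$\mu_j\ge\delta L_{2j-1}\qquad(j\le q).\tag{7}$$

*Step 2: choice of coordinates.* We find a set $T$ of coordinates whose principal submatrix $M_T$ satisfies

$$M_T\succeq c_1L_n,\qquad\det M_T\ge c_1P^{1/2},\qquad\prod_{s\notin T}L_s\le P^{1/2},\tag{8}$$

with a constant $c_1\in(0,1]$.

Let $\Pi$ be the spectral projection of $M$ on $[\delta L_n,\infty)$. By (7) its rank $p$ is at least $q$. By (5), unit vectors in $\ker\Pi$ have $|\mathcal C|<\gamma/2$. Since $\mathcal C$ is $K$-Lipschitz on the unit ball, every unit vector with $|\mathcal C(u)|\ge\gamma$ has $|\Pi u|\ge\eta$, where $\eta=\gamma/4K$.

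Apply the argument for (7) to the form $|\Pi u|^2$. It shows that, for $j\le q$, the $j$-th largest singular value of $\Pi|_{\mathbb R^{2j-1}}$ is at least $\eta$.

We can therefore choose $t_1,\dots,t_p$ successively, with $t_j\le2j-1$ for $j\le q$, so that $\Pi e_{t_j}$ has distance at least $\eta/\sqrt n$ from the span of its predecessors. Indeed, if no choice were possible at a step $j\le q$, then $\Pi|_{\mathbb R^{2j-1}}$ would be at operator distance less than $\eta$ from a map of rank at most $j-1$. For $j>q$ the same reasoning applies to $\Pi$ itself.

Put $T=\{t_1,\dots,t_p\}$. The Gram matrix of the vectors $\Pi e_{t_j}$ has determinant at least $c_0=(\eta^2/n)^n$, and its eigenvalues are at most $1$. Hence $|\Pi w|^2\ge c_0|w|^2$ on $\mathbb R^T$. Take $L_0$ so large that $\varepsilon\le\delta c_0/2$. By (6), for $w\in\mathbb R^T$,

$$w\cdot Mw\ge\Pi w\cdot M\Pi w-\varepsilon L_n|w|^2\ge\tfrac12\Pi w\cdot M\Pi w\ge\tfrac12\delta c_0L_n|w|^2.$$

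This is the first inequality of (8). It also gives $\det M_T\ge2^{-p}c_0\,\mu_1\cdots\mu_p$. The second inequality now follows from (7), from $\mu_j\ge\delta$ for $j\le p$, and from $\prod_{j\le q}L_{2j-1}\ge P^{1/2}$. The third follows from $\prod_{s\in T}L_s\ge\prod_{j\le q}L_{2j-1}$.

*Step 3: volume of a slice.* Freeze the coordinates outside $T$, and write $\|w\|^2=w\cdot M_Tw$ for $w\in\mathbb R^T$. On the ball $|w|\le c_1L_n/2K$, the Hessian of $w\mapsto G(y+w)$ differs from $M_T$ by a diagonal matrix of norm at most $c_1L_n/2$. It therefore lies between $\frac12M_T$ and $\frac32M_T$. For large $L_0$ this ball contains the ellipsoid $\|w\|\le9$.

From $0\le G(y+w)\le1+\nabla G(y)\cdot w+\frac34\|w\|^2$, applied at $\|w\|=1$, we get $|\nabla G(y)\cdot w|\le2\|w\|$. Consequently

$$G(y+w)\ge G(y)-2\|w\|+\tfrac14\|w\|^2>G(y)\qquad\text{when }\|w\|=9.$$

So $G$ has, on the slice, a local minimum $y^*$ inside the ellipsoid. Its Hessian $M^*$ on the slice is positive definite, and

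$$(y-y^*)\cdot M^*(y-y^*)\le122,\qquad\det M^*\ge2^{-n}c_1P^{1/2}.$$

Now fix $T$, and consider all points of the sublevel set at which (8) holds for this $T$. By assumption 3, on each slice they are covered by at most $K$ ellipsoids, each of volume at most $CP^{-1/4}$. Integration over the frozen coordinates costs at most $P^{1/2}$. Summing over the $2^n$ sets $T$ proves the lemma. ∎

*Proof of the upper bound in Theorem 1.* Fix $\lambda\ge1$, and put $x_s=(N_s/\lambda)^{1/4}m_s$ and $G=F/\lambda$. Divide each $x_s$-axis into a central interval $|x_s|<b_0$ and dyadic intervals $b\le\pm x_s<2b$, with $b=2^jb_0$ and $j\ge0$. The constant $b_0\ge1$ is fixed below. Since $|x_s|\le N_s^{1/4}$, at most $C\prod_s\ln(3N_s)$ of the resulting boxes meet $\Omega$.

We claim that in each box the part of $\{G\le1\}$ lying in $\Omega$ has $x$-volume at most $C$. Freeze the central coordinates, at a cost of at most $(2b_0)^k$. For the remaining ones, if any, put

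$$y_s=b_s^{1/3}x_s,\qquad L_s=b_s^{4/3},\qquad g_s(y_s)=N_sI(m_s)/\lambda,$$

and relabel so that the $L_s$ decrease. Then $y_s$ ranges over an interval $J_s$ of length at most $L_s$, and

$$g_s'''=\frac{2x_s}{b_s(1-m_s^2)^2},\qquad g_s''''=\frac{I''''(m_s)}{L_s}.$$

For large $K=K(k,B)$, on $J_s^+$ we have $b_s/2\le|x_s|\le3b_s$ and $|m_s|\le(1+\rho)/2$. Assumptions 1 and 2 follow.

For assumption 3 we use Khovanskii's theorem [10]. For a system of $p$ polynomial equations in $z_1,\dots,z_p,e^{2z_1},\dots,e^{2z_p}$, it bounds the number of nondegenerate solutions in $\mathbb R^p$ in terms of $p$ and the degrees alone. In the variables $z_s=\operatorname{artanh}m_s$, the critical points on a slice solve a subsystem of (1). After clearing positive denominators, this is such a system of degree at most $k+1$. So assumption 3 also holds for large $K$.

Take $L_0$ valid in Lemma 3 for all $n\le k$, and set $b_0=L_0^{3/4}$. Since $dx=P^{-1/4}dy$, the lemma proves the claim. Returning to $m$,

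$$\operatorname{vol}\{m\in\Omega:F\le\lambda\}\le C\lambda^{k/4}\prod_sN_s^{-1/4}\ln(3N_s).$$

Multiplying by $e^{1-\lambda}$ and summing over $\lambda=1,2,\dots$ bounds $\int_\Omega e^{-F}$. Lemma 1 then gives $e^{NR_N}\le C\prod_sN_s^{1/4}\ln(3N_s)$. ∎

## 3 Bipartite case: the rate of self-averaging

### 3.1 The Model

Now let $k=2$, with fixed parameters. Write $\langle\cdot\rangle$ for the Boltzmann average and $\mathcal M$ for the set of equilibria. Flipping all spins of party $s$ changes the signs of $m_s$, $h_s$ and $\beta_{12}$, and gives an equivalent model. Consider the ferromagnet

$$\alpha_1=\alpha_2=\frac12,\qquad\beta_{11}=\beta_{22}=\frac{27}{16},\qquad\beta_{12}=\frac{45}{16},\qquad h_1=-h_2=h^*,\tag{9}$$

where

$$h^*=\operatorname{artanh}\frac{\sqrt5}3+\frac{3\sqrt5}{16}.$$

**Theorem 3.** *The model (9) has the unique equilibrium $(\sqrt5/3,-\sqrt5/3)$, and*

$$\langle\operatorname{dist}(m,\mathcal M)^2\rangle\asymp\langle m_s^2\rangle-\langle m_s\rangle^2\asymp N^{-1/4}\qquad(s=1,2).$$

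*Every bipartite model with fixed parameters that is not obtained from (9) by spin flips satisfies $\langle\operatorname{dist}(m,\mathcal M)^2\rangle=O(N^{-1/3})$.*

**Remark 2.** The space variable $x$ in the Hamilton–Jacobi scheme of [1] acts on the two parties with opposite signs. The model (9) is the interpolating Hamiltonian of that scheme at $a=1$, $t=1$ and $x=h^*/\sqrt{\beta_{12}}$. So the slowest case occurs within the scheme itself.

### 3.2 Upper bound: the affine curvature

Let $m^*$ be an equilibrium. If $\beta_{12}=0$, the parties are independent. A degenerate one-party minimum has $I'''=0$, so it lies at $0$ and is quartic. The mean square distance is then $O(N^{-1/2})$.

Assume $\beta_{12}\ne0$. The Hessian at $m^*$ is positive semidefinite with nonzero off-diagonal entry, so its diagonal entries are positive. Solve $\partial_1f=0$ locally as $m_1=\hat m_1(m_2)$, and put $\phi(m_2)=f(\hat m_1(m_2),m_2)-\min f$. Let $\nu$ be the order of vanishing of $\phi$ at $m_2^*$. It is even or infinite. When it is finite,

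$$f-\min f\asymp(m_1-\hat m_1(m_2))^2+(m_2-m_2^*)^\nu\quad\text{near }m^*.\tag{10}$$

Near $m^*$, the function $F$ changes by $O(1)$ across a lattice cell, so the sums in (3) are comparable with integrals. Conditionally on a small neighbourhood of $m^*$, (10) therefore gives $\langle|m-m^*|^2\rangle\asymp N^{-2/\nu}$. It also shows that, for fixed $\epsilon>0$ and large $N$, an interval of length $\epsilon N^{-1/\nu}$ contains $m_2$ with probability at most $C\epsilon$. Thus the conditional variance of $m_2$ also has order $N^{-2/\nu}$.

We now show that $\nu\le8$ always, and that $\nu=8$ for at most one model up to spin flips. In particular $\mathcal M$ is then finite, and the complement of these neighbourhoods has exponentially small probability.

The relations

$$z_1=\beta_{11}\alpha_1m_1+\beta_{12}\alpha_2m_2+h_1,\qquad z_2=\beta_{12}\alpha_1m_1+\beta_{22}\alpha_2m_2+h_2$$

define an affine map $\mathcal A:(m_1,z_1)\mapsto(m_2,z_2)$, with determinant

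$$\Delta=-\alpha_1/\alpha_2<0.$$

Let $\Gamma$ be the graph of $\operatorname{artanh}$. The equation $\partial_1f=0$ says that $(m_2,z_2)\in\mathcal A\Gamma$, and on this curve $\phi'=\alpha_2(\operatorname{artanh}m_2-z_2)$. So $\mathcal A\Gamma$ and $\Gamma$, as graphs over $m_2$, have the same derivatives at $m_2^*$ up to order $\nu-2$.

Suppose $\nu\ge8$. Affine maps preserve inflection points, so $m_1^*=0$ if and only if $m_2^*=0$. If both vanish, then $f-\min f\ge c|m|^4$, a contradiction. Hence both are nonzero.

For a graph $X=(m,\psi(m))$ with $\psi''\ne0$, the classical affine arclength and curvature are

$$d\ell=(\psi'')^{1/3}dm,\qquad\kappa=-\tfrac12\big((\psi'')^{-2/3}\big)'',$$

with real cube roots. They are characterized by $\det(X_\ell,X_{\ell\ell})=1$ and $X_{\ell\ell\ell}=-\kappa X_\ell$. An affine map of determinant $\Delta$ therefore multiplies $d\ell$ by $\Delta^{1/3}$, and multiplies $\kappa_j=d^j\kappa/d\ell^j$ by $\Delta^{-(j+2)/3}$. Since $\kappa_j$ involves derivatives of $\psi$ up to order $j+4$, the curvatures of $\Gamma$ satisfy

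$$\kappa_j(m_2^*)=\Delta^{-(j+2)/3}\kappa_j(m_1^*)\qquad(0\le j\le\nu-6).\tag{11}$$

On $\Gamma$ put $\xi=3m^2\in(0,3)$ and $\omega=(m^4(1-m^2))^{-1/3}$. Differentiation gives $\kappa_j=a_j\omega^{j+2}P_j(\xi)$, with nonzero numerical constants $a_j$ and

$$P_0=\xi^2-2\xi+5,\quad P_1=3\xi-5,\quad P_2=\xi^2-4\xi+5,\quad P_3=(\xi-2)(\xi^2-5\xi+10).$$

Each polynomial follows from the preceding one through

$$\frac d{d\ell}(\omega^aP)=\frac{2^{2/3}}3\,\omega^{a+1}\big[a(\xi-2)P+\xi(3-\xi)P'\big].$$

By (11), the ratio $\kappa_2/\kappa_0^2$ has the same value at $m_1^*$ and $m_2^*$. But $P_0>0$ and

$$\Big(\frac{P_2}{P_0^2}\Big)'=-\frac{2\xi(3-\xi)^2}{P_0^3}<0.$$

Hence $|m_1^*|=|m_2^*|$, and each $\kappa_j$ has the same value at the two points. Equation (11) with $j=0$ now gives $\Delta=-1$, that is $\alpha_1=\alpha_2$. With $j=1$ it gives $\kappa_1=-\kappa_1$, so $\xi=5/3$. If $\nu>8$, it would also give $\kappa_3=0$, whereas $P_3(5/3)\ne0$. Thus $\nu=8$.

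After spin flips, $m_1^*=m_2^*=\sqrt5/3$. At this point of $\Gamma$, the map $\mathcal A$ fixes $X$, and its linear part sends $X_\ell$ to $-X_\ell$ and fixes $X_{\ell\ell}$. These conditions determine $\mathcal A$, and with it all couplings and fields.

### 3.3 Lower bound: the extremal ferromagnet

It remains to show that (9) has a unique equilibrium and that its order is $8$. Flip the second party. Put $z_s=\operatorname{artanh}m_s$, $t=z_1-z_2$, $v=z_1+z_2$ and $D=\cosh v+\cosh t$. Then $m_1-m_2=2\sinh t/D$ and $m_1+m_2=2\sinh v/D$. The difference and the sum of the equations (1) read

$$t=\frac92\,\frac{\sinh t}D,\qquad v+\frac98\,\frac{\sinh v}D=2h^*.\tag{12}$$

The second equation forces $v>0$. For $t=0$ its left side increases with $v$, and its only solution has $\cosh v=7/2$. This is the point $m_1=m_2=\sqrt5/3$.

By symmetry it suffices to exclude $t>0$. Put $p=\sinh t/t$ and $q=\cosh t$. The first equation of (12) becomes

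$$\cosh v=r(t):=\tfrac92p-q=\tfrac72+\tfrac14t^2-\sum_{n\ge2}\frac{2n-7/2}{(2n+1)!}t^{2n}.$$

Since $(r-1)/t^4$ decreases for $t>0$, the set where $r>1$ is an interval $(-t_0,t_0)$. On it, this relation defines an even analytic function $v(t)>0$. The left side of the second equation becomes

$$E(t)=v+\frac{\sinh v}{4p},\qquad E(0)=2h^*.$$

Using $tp'=q-p$ and $tpq'=q^2-1$, we find

$$\begin{aligned}4tp^2\sinh v\;E'(t)&=tp\,r'(4p+r)-(r^2-1)(q-p)\\&=\tfrac32p\,(9pq-12p^2-2q^2+5)\\&=-6p\sum_{n\ge3}\frac{(n-1)(n-2)}{(2n+2)!}(2t)^{2n}.\end{aligned}\tag{13}$$

The last line follows from $pq=\sinh(2t)/2t$, $p^2=(\cosh2t-1)/2t^2$ and $2q^2=1+\cosh2t$. Thus $E(t)<2h^*$ for $0<t<t_0$. The system (1) has exactly one solution, which is therefore the unique equilibrium $m^*$.

Along the curve $t\mapsto(t,v(t))$, (13) gives

$$\partial_1f=\partial_2f=\tfrac14(E(t)-2h^*)=O(t^6).$$

Since $m_1+m_2$ is even in $t$, we get $df/dt=O(t^7)$ and $f-\min f=O(t^8)$, while $|m-m^*|\asymp|t|$. By (10), $\nu\ge8$, and so $\nu=8$.

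Section 3.2 now gives the stated rates for (9), the variance of $m_1$ being equal to that of $m_2$ by symmetry. It also shows that every inequivalent model with $\beta_{12}\ne0$ has $\nu\le6$ at each equilibrium. This proves Theorem 3. ∎

## 4 Conclusions and Outlooks

The ferromagnetic sum rule of [1] can be supplied with a rate for any fixed number $k$ of parties. Under bounded local fields its rest is at most $(k/4+o(1))\ln N/N$, and no smaller constant is possible. For two parties at fixed parameters, the magnetizations approach the set of equilibria at rate $N^{-1/4}$ in mean square, and no larger exponent is possible.

The two extremal models are different. By (3) and (10), the model with the slowest self-averaging has $NR_N=\frac38\ln N+O(1)$. Two independent critical parties fluctuate less, yet have $NR_N=\frac12\ln N+O(1)$.

We have not decided whether the $\ln\ln$ terms in Theorem 1 can be removed, or whether its upper bound holds with a constant independent of $B$. We have also not determined the slowest rate of self-averaging for a given number $k\ge3$ of parties.
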